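# Well-Conditioned Sparse Semidefinite Programs Can Be Solved to High Accuracy in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse linear system can be solved to high accuracy in time nearly linear in its number of nonzeros and polynomial in its condition number. We prove the same for semidefinite programs, SDP, with a unique and strictly complementary optimal pair.

We assume that bounds on the diagonal of the optimal matrix and on the optimal multipliers are known, and we use them to scale the data diagonally. Let $1/\kappa$ be a known lower bound on the smallest singular value, modulo rotations, of the Jacobian of the scaled and factored optimality conditions at the optimum. For data of size $N$, a randomized matrix-free algorithm finds the optimal pair to accuracy $\epsilon$ in $N\,\mathrm{poly}(\kappa)\log(1/\epsilon)$ arithmetic operations, up to logarithmic factors. It needs no warm start, no bound on treewidth, and no sparsity in the optimal matrix. The polynomial has large degree, so this is a complexity result rather than a practical method.

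## 1 Introduction

We show that the conditioning of one linear system, the Gauss-Newton system at the optimum, controls the cost of solving a nondegenerate SDP from a cold start. After scaling, the dimension enters only through the cost of a sparse product and through logarithms.

Doan, Kruk and Wolkowicz [9] apply a matrix-free Gauss-Newton method, based on [16], to the equation $ZX=0$. They aim for high accuracy at a cost that reflects the sparsity of the data. Working notes in their report predict that huge problems can be solved when the data and the solution are very sparse. They also ask whether the off-diagonal blocks of the normal equations can be made to vanish, so that block preconditioning succeeds. Their convergence theorem is local, and its radius is not estimated.

We prove a form of their prediction for problems with a unique, strictly complementary solution that is well conditioned in the sense of Section 2.2. The solution need not be sparse. It is essential to work with a factor of $X$. In Section 3 we give problems on which our $\kappa$ is bounded, while their Jacobian has condition number $\Omega(\sqrt n)$ under every block diagonal preconditioner.

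### 1.1 Motivation and Central Problem

Let $\mathcal S$ be the space of symmetric matrices of order $n$ with a fixed block diagonal structure. One block is allowed, and so are blocks of order one. Given $C,A_1,\dots,A_m\in\mathcal S$, put $\mathcal A(X)=(\operatorname{trace}A_iX)_i$ and $Z(y)=C-\mathcal A^*(y)$. We study

$$\text{(PSDP)}\quad p^*:=\min\{C\cdot X:\ \mathcal A(X)=b,\ X\in\mathcal S,\ X\succeq0\},$$

$$\text{(DSDP)}\quad \max\{b^Ty:\ Z(y)\succeq0\}.$$

Throughout, $(X^*,y^*)$ is a feasible pair with $Z^*X^*=0$, where $Z^*=Z(y^*)$. It is *strictly complementary* if $X^*+Z^*\succ0$. Let $N$ be $n+m$ plus the number of nonzeros in $C,A_1,\dots,A_m$.

Existing methods fall into four groups.

- General high-accuracy methods [13, 21] use dense matrices of order $n$, and so take at least $n^2$ time. The same holds for the well-conditioned interior-point method of [5].
- Chordal methods [10, 23] reach high accuracy in close to linear time when the treewidth is small. Sparse data can have treewidth of order $n$.
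- Matrix exponential methods [2, 12, 17] run in nearly linear time on suitably scaled problems. Their cost is polynomial in $1/\epsilon$.
- Under strict complementarity, low-rank methods need little storage [8], and bundle and splitting methods eventually converge linearly [6, 14]. These analyses use error bounds in the Frobenius norm of $X$, as in [7]. Such constants can grow with $n$ when $\kappa$ is bounded; see Section 3.

We know of no earlier bound for general constraints that is nearly linear in $N$, logarithmic in $1/\epsilon$, and otherwise depends polynomially only on the conditioning at the optimum.

The difficulty is global. When $X^*$ has diagonal entries of order one, the starting error in a factor of $X^*$ is of order $\sqrt n$. Gauss-Newton needs an error of order $1/\kappa$. Running a low-accuracy method down to this radius costs a power of $n$.

We overcome this in two steps. First, we derive from the Jacobian a *global* error bound for the factor, with a constant that depends only logarithmically on the dimension. Second, we reduce the error geometrically by solving subproblems whose trace constraint shrinks with the squared error. Each subproblem then needs only low relative accuracy.

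Several tools are borrowed. The factorization is that of Burer and Monteiro [4], and the distance between factors is the Bures distance [3]. Steps that append columns to a factor appear in [15, 18]. We also use Nesterov's smoothing [19], sketched exponentials [2], Frank-Wolfe steps [11], and the analysis of regularized Gauss-Newton steps under an error bound [22].

### 1.2 Outline

Sections 2.1 and 2.2 define $\kappa$ and state the main result, Theorem 1. Section 2.3 proves the global error bound. Sections 2.4 and 2.5 give the two phases of the algorithm, and Section 2.6 treats nonunique multipliers. Section 3 specializes to the max-cut problem. Section 4 lists the limits of the results.

## 2 Factored Gauss-Newton Method

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the spectral norm. Absolute values, and inequalities between vectors, are entrywise. We count exact real operations, including square roots and random signs. A singular value decomposition of a $k\times p$ matrix is charged $O(kp^2)$.

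### 2.1 Matrix-Free Formulation

A matrix $R\in\mathbb R^{n\times p}$ has row blocks $R_l$ matching the blocks of $\mathcal S$. It represents the matrix in $\mathcal S$ with blocks $R_lR_l^T$. The data see only these blocks of $RR^T$.

We call $\hat R$ an *optimal factor* if it represents $X^*$. Define

$$\operatorname{dist}(R):=\min\{\|R-\hat R\|:\ \hat R\text{ is an optimal factor}\},$$

where matrices are padded with zero columns as needed. This function is 1-Lipschitz. It is unchanged by the rotations $R_l\mapsto R_lO_l$, with $O_l$ orthogonal.

The factored optimality conditions and their Jacobian are

$$F(R,y):=\begin{pmatrix}Z(y)R\\ \tfrac12\big(b-\mathcal A(RR^T)\big)\end{pmatrix}=0,\qquad J(R,y)(\Delta,h)=\begin{pmatrix}Z(y)\Delta-\mathcal A^*(h)R\\ -\mathcal A(R\Delta^T)\end{pmatrix}. \tag{2.1}$$

The operator $J$ is self-adjoint and can be applied in $O(Np)$ operations. To remove the rotations, we call $\Delta$ *horizontal* at $R$ if every $R_l^T\Delta_l$ is symmetric.

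Let $r_l$ be the rank of block $l$ of $X^*$, and let $r=\max(1,\max_lr_l)$. Write that block as $V_lV_l^T$, where $V_l$ has $r_l$ orthogonal columns. Let $P$ be the orthogonal projector onto the range of $X^*$.

### 2.2 Presolve and Preconditioning

The problem is *normalized*, with vectors $a\in\mathbb R^n$ and $\nu\in\mathbb R^m$, if $a_j\ge1$, $\nu_i>0$, and

$$X^*_{jj}\le a_j^2,\quad |y^*|\le\nu,\quad \|C\|_2\le1,\quad a^T|A_i|a\le\nu_i,\quad \sum_i\nu_i|A_i|\,a\le a. \tag{2.2}$$

We put $D=\|a\|+\|\nu\|$.

Any positive bounds $X^*_{jj}\le\bar a_j^2$ and $|y^*|\le\bar\nu$ give a normalization in $O(N)$ operations. First discard zero constraints, and indices at which all the data vanish. Then set

$$\nu_i^2=c_0\,\bar\nu_i\,\bar a^T|A_i|\bar a,\qquad a_j^2=c_0\,\bar a_j\Big[\Big(|C|+\sum_i\bar\nu_i|A_i|\Big)\bar a\Big]_j,$$

with $c_0>0$ chosen so that $\min_ja_j=1$. Let $\Theta=\operatorname{Diag}(\bar a_j/a_j)$. Replace $C$ by $c_0\Theta C\Theta$, and $(A_i,b_i)$ by $c_0(\bar\nu_i/\nu_i)(\Theta A_i\Theta,b_i)$.

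The new data satisfy $a^T|A_i|a=\nu_i$ and $(|C|+\sum_i\nu_i|A_i|)a=a$. A nonnegative symmetric matrix $B$ with $Ba\le a$ has $\|B\|_2\le1$, so (2.2) holds.

From now on we assume (2.2). We call $R$ *bounded* if $\|R_{j,:}\|\le a_j$ for all $j$. Optimal factors are bounded.

**Lemma 1.** *If $|u|\le\nu$, then $\|\mathcal A^*(u)\|_2\le\|\sum_i\nu_i|A_i|\|_2\le1$. For every $U$,*

$$\sum_i\Big(\sum_{j,k}|(A_i)_{jk}|\,\|U_{j,:}\|\,a_k\Big)^2\le\|U\|^2. \tag{2.3}$$

*If $R$ is bounded, then $\|\mathcal A(UR^T)\|\le\|U\|$, $\|\mathcal A^*(h)R\|\le\|h\|$, and $|\mathcal A(RR^T)|\le\nu$.*

*Proof.* The first claim follows from the last inequality in (2.2). By Cauchy-Schwarz, term $i$ of (2.3) is at most

$$\nu_i\sum_{j,k}|(A_i)_{jk}|\,\|U_{j,:}\|^2a_k/a_j.$$

Summing over $i$ gives (2.3), and hence the bound on $\mathcal A(UR^T)$. The next bound is its adjoint. The last follows from $a^T|A_i|a\le\nu_i$. ∎

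In particular $|b|\le\nu$ and $\|Z^*\|_2\le2$. Also, $V/\|V\|$ is bounded for every $V\ne0$. Therefore

$$\|F(R+\Delta,y+h)-F(R,y)-J(R,y)(\Delta,h)\|\le\|(\Delta,h)\|^2. \tag{2.4}$$

Likewise, $J$ has norm at most $3+2\varrho$ within distance $\varrho$ of a pair $(\hat R,y^*)$. So the following number $\kappa\ge1$ bounds a condition number, up to a factor of 3.

**Assumption.** For every optimal factor $\hat R$, every horizontal $\Delta$ and every $h$,

$$\|J(\hat R,y^*)(\Delta,h)\|\ge\|(\Delta,h)\|/\kappa. \tag{2.5}$$

We call the case $h=0$ the *primal part* of (2.5).

It suffices to check one optimal factor with $n$ columns. Indeed, after a rotation $\hat R_l=[V_l,0]$. The columns of $\Delta_l$ opposite the zero columns are then orthogonal to $V_l$, and each enters $J$ separately, through its product with $Z^*$.

The next result shows that $\kappa$ is finite under the hypothesis used in [9, 16].

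**Proposition 1.** *Let $(X^*,y^*)$ be strictly complementary. If $X^*$ is the unique primal solution, then the primal part of (2.5) holds for some $\kappa$. If $y^*$ is also unique, then (2.5) holds for some $\kappa$.*

*Proof.* Suppose that $J(\Delta,h)=0$ with $\Delta$ horizontal. Then $\langle\Delta,Z^*\Delta\rangle=h^T\mathcal A(\hat R\Delta^T)=0$. So $Z^*\Delta=0$ and $\mathcal A^*(h)X^*=0$.

By strict complementarity, $y^*+sh$ is optimal for small $s$. So is $X^*+sW$, where $W_l=\hat R_l\Delta_l^T+\Delta_l\hat R_l^T$. Uniqueness of $y^*$ gives $h=0$. Uniqueness of $X^*$ gives

$$0=\|W_l\|^2=2\|\Delta_l\hat R_l^T\|^2+2\|\hat R_l^T\Delta_l\|^2 .$$

The columns of $\Delta$ are thus both in the range of $X^*$ and orthogonal to it, so $\Delta=0$. ∎

**Theorem 1.** *Suppose that (2.2) and (2.5) hold, and that $a,\nu,\kappa$ are given. Let $\epsilon,\gamma\in(0,\frac12]$. With probability at least $1-\gamma$, the algorithm below returns $R\in\mathbb R^{n\times r}$ and $y$ with*

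$$\operatorname{dist}(R)+\|y-y^*\|\le\epsilon,$$

*using at most*

$$N\big(\kappa\log(DN/\gamma)\big)^{O(1)}+O\big(Nr\,\kappa\log(2\kappa)\log(1/\epsilon)\big)$$

*operations. The implied constants are absolute. Moreover,*

$$r\le\bar r:=4\kappa^2\big(1+2\log_2(\kappa D)\big).$$

By Lemma 1, the output satisfies $\|\mathcal A(RR^T)-b\|\le3\epsilon$ and $Z(y)\succeq-\epsilon I$. The rank $r$ is not part of the input.

### 2.3 Conditioning of the Gauss-Newton System

This section uses only the primal part of (2.5).

**Lemma 2.** *We have $Z^*\succeq(I-P)/\kappa$. If $M,W\in\mathcal S$ and $W=PWP$, then*

$$|M\cdot W|\le\kappa\,\|\mathcal A(W)\|\,\big(\operatorname{trace}MX^*M\big)^{1/2}. \tag{2.6}$$

*The positive eigenvalues of $X^*$ are at least $\kappa^{-2}$, and $r\le\bar r$.*

*Proof.* Let $Pv=0$. Form $\Delta$ by placing $v$ opposite a zero column of $\hat R$. Then (2.5) gives $\|Z^*v\|\ge\|v\|/\kappa$, which proves the first claim.

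Next write $W=\frac12(HX^*+X^*H)$, with $H=PHP\in\mathcal S$. The direction $\Delta=H\hat R$ is horizontal, and it satisfies $Z^*\Delta=0$ and $\mathcal A(\hat R\Delta^T)=\mathcal A(W)$. Hence $\|\Delta\|\le\kappa\|\mathcal A(W)\|$. Now (2.6) follows from $M\cdot W=\langle M\hat R,\Delta\rangle$.

Let $v_i$ be the columns of one $V_l$, extended by zeros, and let $\lambda_i=\|v_i\|^2$. Apply (2.6) with $M=W=v_iv_k^T+v_kv_i^T$. This gives

$$\|\mathcal A(v_iv_i^T)\|^2\ge\frac{\lambda_i}{\kappa^2},\qquad \|\mathcal A(v_iv_k^T)\|^2\ge\frac{\lambda_i\lambda_k}{\kappa^2(\lambda_i+\lambda_k)}\quad(i\ne k).$$

Since $\|\mathcal A(v_iv_i^T)\|\le\lambda_i$, we have $\kappa^{-2}\le\lambda_i\le D^2$.

Let $V$ consist of the $q$ columns with $\lambda\le\lambda_i<2\lambda$. It is bounded, so (2.3) gives

$$\frac{q^2\lambda}{2\kappa^2}\le\sum_{v,v'\text{ columns of }V}\|\mathcal A(vv'^T)\|^2=\sum_{i=1}^m\|V^TA_iV\|^2\le\|V\|^2\le2q\lambda .$$

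Thus $q\le4\kappa^2$. At most $1+2\log_2(\kappa D)$ such intervals cover all the $\lambda_i$. ∎

Put $c=1+2\kappa\sqrt{\bar r}$. The next bound holds however far $R$ is from the optimum.

**Proposition 2.** *Every bounded $R$ satisfies*

$$\operatorname{dist}(R)\le2\kappa c^2\big(\|(I-P)R\|+\|\mathcal A(RR^T)-b\|\big).$$

*Proof.* Put $R^\perp=(I-P)R$, and write $R_l=V_lU_l+R_l^\perp$. The rows of $PR$ may be very large. We first replace $PR$ by a nearby matrix with controlled rows.

Let row $i$ of $U_l$ be $\eta_iz^T$, with $\|z\|=1$ and $\eta_i\ge0$. Put $x=V_lU_lz=R_lz-R_l^\perp z$. Apply (2.6) with $M=v_iv_i^T$ and $W=\frac12(v_ix^T+xv_i^T)$. Both $R_lz$ and $v_i$ are bounded, so Lemma 1 gives

$$\sqrt{\lambda_i}\,\eta_i\le\kappa\|\mathcal A(v_ix^T)\|\le\kappa\big(\sqrt{\lambda_i}+\|R_l^\perp\|\big).$$

Hence $\eta_i>2\kappa$ implies $\sqrt{\lambda_i}\,\eta_i\le2\kappa\|R_l^\perp\|$.

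Set all rows with $\eta_i>2\kappa$ to zero, call the result $U_l'$, and put $R_l'=V_lU_l'$. Then

$$\|R-R'\|^2\le(1+4\kappa^2\bar r)\|R^\perp\|^2\le c^2\|R^\perp\|^2 .$$

Also $\|U_l'\|_2\le2\kappa\sqrt{\bar r}$, so $(R+R')/c$ is bounded. Therefore

$$\|\mathcal A(RR^T-R'R'^T)\|=\|\mathcal A((R-R')(R+R')^T)\|\le c^2\|R^\perp\|. \tag{2.7}$$

The matrix $X'$ represented by $R'$ satisfies $X'=PX'P$. So $X'=TX^*T$ for some positive semidefinite $T\in\mathcal S$. On the range of $X^*$ one may take

$$T=X^{*-1/2}\big(X^{*1/2}X'X^{*1/2}\big)^{1/2}X^{*-1/2}.$$

Since $T\hat R$ also represents $X'$, it equals $R'$ up to padding and rotations. Thus $\operatorname{dist}(R')\le\xi:=\|(T-I)\hat R\|$.

For $M=(T-I)(T+I)^{-1}$ we have $M\cdot(X'-X^*)=\xi^2$ and $\operatorname{trace}MX^*M\le\xi^2$. So (2.6) gives $\xi\le\kappa\|\mathcal A(X')-b\|$. Together with (2.7), this yields

$$\operatorname{dist}(R)\le c\|R^\perp\|+\kappa\big(\|\mathcal A(RR^T)-b\|+c^2\|R^\perp\|\big).\qquad∎$$

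The iterates of our algorithm need not be bounded, so we add multipliers for the row bounds. Let $w=(u,d)$ range over the box

$$\mathcal B=\{(u,d):\ |u|\le2\nu,\ 0\le d\le a\},$$

and let $w^*=(y^*,0)$. Define

$$S(w)=Z(u)+\operatorname{Diag}(d_j/a_j),\qquad L(X,w)=S(w)\cdot X+b^Tu-a^Td .$$

On $\mathcal B$ we have $\|S(w)\|_2\le4$. Also,

$$L(X,w)-p^*=Z^*\cdot X+(u-y^*)^T(b-\mathcal A(X))+\sum_jd_j\Big(\frac{X_{jj}}{a_j}-a_j\Big). \tag{2.8}$$

Put $\alpha=13\kappa^2c^2$.

**Proposition 3.** *Let $R$ be arbitrary and $\tau>0$. Suppose that*

$$L(RR^T,w)\le p^*+\tau^2\quad\text{for all }w\in\mathcal B\text{ with }\|w-w^*\|\le\tau. \tag{2.9}$$

*Then $\operatorname{dist}(R)\le\alpha\tau$.*

*Proof.* We make three choices of $w$ in (2.8). The choice $w=w^*$ and Lemma 2 give $\|(I-P)R\|\le\sqrt\kappa\,\tau$.

Let $\bar R$ be the nearest bounded matrix to $R$, and let $\xi_j=(\|R_{j,:}\|-a_j)_+$. Then $\|R-\bar R\|=\|\xi\|$. If $\|\xi\|>\tau$, take $u=y^*$ and $d_j=\tau\min(\xi_j,a_j)/\|\xi\|$. The last sum in (2.8) is then at least $\tau\|\xi\|>\tau^2$, a contradiction. So $\|R-\bar R\|\le\tau$.

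Let $e=b-\mathcal A(\bar R\bar R^T)$, so that $|e|\le2\nu$. If $\|e\|\ge2\tau$, then $h=\tau e/\|e\|$ satisfies $|h|\le\nu$. Take $w=(y^*+h,0)$. By Lemma 1,

$$\tau^2\ge h^T(b-\mathcal A(RR^T))\ge\tau\|e\|-2\|\mathcal A^*(h)\bar R\|\,\tau-\|\mathcal A^*(h)\|_2\,\tau^2\ge\tau\|e\|-3\tau^2 .$$

In every case, then, $\|e\|\le4\tau$. Applying Proposition 2 to $\bar R$ gives

$$\operatorname{dist}(R)\le\tau+2\kappa c^2(\sqrt\kappa+5)\tau\le\alpha\tau.\qquad∎$$

### 2.4 Algorithm Initialization

The first phase reaches the region where Gauss-Newton converges. Its parameters are

$$\beta=6\kappa\alpha,\qquad t=\frac1{32\alpha^2},\qquad \mu=\frac1{8\alpha^2\log(n+1)},\qquad \Gamma=\frac{25\beta^2}{t}+\frac{32\alpha^2}{\mu}.$$

Let $k_*$ be the least positive integer with $\Gamma(1+\log k_*)/k_*\le1/8$.

The algorithm keeps a triple $(R,y,\tau)$ that satisfies (2.9) and

$$|y|\le\nu,\qquad \|y-y^*\|\le\beta\tau. \tag{2.10}$$

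Given such a triple, put $\delta=\alpha\tau$ and define

$$\mathcal W=\{w\in\mathcal B:\ \|w-(y,0)\|\le2\beta\tau\},$$

$$\Psi(w,\Delta,Y)=L(RR^T+R\Delta^T+\Delta R^T+Y,\,w)+4t\|\Delta\|^2 .$$

The set $\mathcal W$ contains every $w$ that occurs in (2.9). We seek a direction $\Delta$ and a low-rank $Y\succeq0$ that make $\Psi$ small on all of $\mathcal W$.

Minimizing over $\Delta$ gives

$$\Delta(w)=-\frac{S(w)R}{4t},\qquad g_1(w):=\min_\Delta\Psi(w,\Delta,0)=L(RR^T,w)-\frac{\|S(w)R\|^2}{4t}.$$

The minimization over $Y\succeq0$ with $\operatorname{trace}Y\le\delta^2$ is smoothed. With $E(w)=\exp(-S(w)/\mu)$, set

$$Y(w)=\frac{\delta^2E(w)}{1+\operatorname{trace}E(w)},\qquad g_2(w)=-\delta^2\mu\log\big(1+\operatorname{trace}E(w)\big).$$

We use three facts:

$$g_2(w)\le S(w)\cdot Y\quad\text{if }Y\succeq0,\ \operatorname{trace}Y\le\delta^2, \tag{2.11}$$

$$S(w)\cdot Y(w)\le g_2(w)+\tau^2/8, \tag{2.12}$$

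$$g_2(w')\ge g_2(w)+(S(w')-S(w))\cdot Y(w)-\frac{\delta^2}{2\mu}\|S(w')-S(w)\|_2^2. \tag{2.13}$$

The first holds because $g_2(w)\le\delta^2\min(0,\lambda_{\min}S(w))$. For the second, $S(w)\cdot Y(w)-g_2(w)$ is $\delta^2\mu$ times the entropy of a distribution on $n+1$ points. The third follows from Nesterov's bound [19]: the second derivative of $M\mapsto\mu\log\operatorname{trace}e^{M/\mu}$ in a direction $H$ is at most $\|H\|_2^2/\mu$. We apply it to $M=-S\oplus0$.

The matrix $Y(w)$ may be dense, so we sketch it.

**Lemma 3.** *Let $w\in\mathcal B$, $\gamma'\in(0,\frac12]$ and $s=O(\alpha^4\log(n/\gamma'))$, with a sufficiently large constant. In $O(Ns/\mu)$ operations we can sample $Q\in\mathbb R^{n\times s}$ such that, with probability at least $1-\gamma'$,*

$$|S(w')\cdot(QQ^T-Y(w))|\le\tau^2/8\quad\text{for all }w'\in\mathcal B .$$

*Proof.* Put $\theta=1/(144\alpha^2)$ and $E=E(w)$. Since $\|S(w)\|_2\le4$, a Taylor polynomial $K$ for $\exp(-S(w)/2\mu)$ of degree $O(1/\mu+\log(n/\theta))=O(1/\mu)$ satisfies $\|K^2-E\|_2\le\theta/n$.

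Let $G\in\mathbb R^{n\times s}$ have independent random entries $\pm s^{-1/2}$. Set

$$\hat E=KGG^TK,\qquad Q=\delta\,KG\big/(1+\|KG\|^2)^{1/2}.$$

By the Johnson-Lindenstrauss lemma [1], with probability at least $1-\gamma'$, multiplication by $G$ preserves the squared norms of $O(n^2)$ prescribed vectors within factors $1\pm\theta$. We prescribe the rows of $K$, the sums and differences of its normalized nonzero rows, and the rows of $(I+C)^{1/2}K$. Then

$$|(\hat E-K^2)_{jk}|\le\theta\|K_{j,:}\|\|K_{k,:}\|,\qquad |C\cdot(\hat E-K^2)|\le3\theta\operatorname{trace}K^2 .$$

Since $\|\sum_i\nu_i|A_i|\|_2\le1$, it follows that $|S(w')\cdot(\hat E-K^2)|\le6\theta\operatorname{trace}K^2$ for all $w'\in\mathcal B$. Including the Taylor error gives

$$|S(w')\cdot(\hat E-E)|\le10\theta(1+\operatorname{trace}E),\qquad |\operatorname{trace}(\hat E-E)|\le2\theta(1+\operatorname{trace}E).$$

Also $|S(w')\cdot\hat E|\le4\operatorname{trace}\hat E$. The error after normalization is therefore at most $(10+4\cdot2)\theta\delta^2=\tau^2/8$. ∎

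**Algorithm 1.** Start with $R=0$, $y=0$, $\tau=D$. While $\beta\tau>1/(100\kappa)$, do the following.

1. Set $w_0=(y,0)$. For $k=1,\dots,k_*$:
   - Set $\Delta_k=\Delta(w_{k-1})$, and sample $Q_k$ by Lemma 3 at $w_{k-1}$.
   - Maximize the affine function $\Psi(\cdot,\Delta_k,Q_kQ_k^T)$ over $\mathcal W$. Call the maximizer $z_k$ and the value $\psi_k$.
   - Set $w_k=w_{k-1}+(z_k-w_{k-1})/k$.
2. Starting at $y$, take $k_*$ Frank-Wolfe steps, of lengths $1/k$, to minimize $\|Z(u)R\|^2$ over $\{u:|u|\le\nu,\ \|u-y\|\le\beta\tau\}$. Call the result $y_+$.
3. Choose $k$ with the least $\psi_k$. Replace $(R,y,\tau)$ by
$$R_+=[\,R+t\Delta_k,\ \sqrt t\,Q_k\,],\qquad y_+,\qquad \tau_+=\sqrt{1-t/2}\;\tau .$$

Each linear optimization is over the intersection of a box with a ball whose center $w_0$ lies in the box. For an objective vector $f$, a maximizer is the projection of $w_0+\lambda f$ onto the box, for a suitable $\lambda\in[0,\infty]$. Sorting the breakpoints in $\lambda$ finds it in $O(N\log N)$ operations.

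**Proposition 4.** *If every sample satisfies the bound in Lemma 3, then (2.9) and (2.10) hold throughout Algorithm 1.*

*Proof.* Initially, $L(0,w)\le b^Tu\le p^*+\|b\|\tau\le p^*+\tau^2$ for the $w$ in (2.9). Also (2.10) holds.

Now assume both conditions. By Proposition 3 there is an optimal factor

$$\hat R=[R+\Delta^*,Q^*],\qquad \|\Delta^*\|^2+\|Q^*\|^2\le\delta^2 .$$

Put $g=g_1+g_2$ and $Y^*=\Delta^*\Delta^{*T}+Q^*Q^{*T}$. By (2.11) and (2.8), every $w\in\mathcal B$ satisfies

$$g(w)\le\Psi(w,\Delta^*,Y^*)=L(X^*,w)+4t\|\Delta^*\|^2\le p^*+\tau^2/8. \tag{2.14}$$

For $w\in\mathcal W$ we have $\|w-w^*\|\le3\beta\tau$. Hence, by Lemma 1,

$$\|S(w)R\|\le\|S(w)\hat R\|+4\delta\le\|u-y^*\|+\|d\|+4\delta\le5\beta\tau. \tag{2.15}$$

*Step 1.* Expanding the quadratic $g_1$ and using (2.15) gives

$$g_1(w_k)\ge\Big(1-\frac1k\Big)g_1(w_{k-1})+\frac1k\Psi(z_k,\Delta_k,0)-\frac{25\beta^2\tau^2}{tk^2}. \tag{2.16}$$

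By (2.12), (2.13) and Lemma 3,

$$g_2(w_k)\ge\Big(1-\frac1k\Big)g_2(w_{k-1})+\frac1k\Big(S(z_k)\cdot Q_kQ_k^T-\frac{\tau^2}4\Big)-\frac{32\delta^2}{\mu k^2}.$$

Add these inequalities and multiply by $k$:

$$k\,g(w_k)\ge(k-1)g(w_{k-1})+\psi_k-\tau^2/4-\Gamma\tau^2/k .$$

Summing over $k$ and using (2.14), we obtain

$$\min_k\psi_k\le p^*+\frac{\tau^2}8+\frac{\tau^2}4+\frac{\Gamma(1+\log k_*)}{k_*}\,\tau^2\le p^*+\frac{\tau^2}2 .$$

*Step 2.* Let $\chi(u)=\|Z(u)R\|^2$. The feasible set of this step contains $y^*$, and $\chi(y^*)\le4\delta^2$. By convexity and (2.15), the iterates satisfy

$$k\big(\chi(u_k)-\chi(y^*)\big)\le(k-1)\big(\chi(u_{k-1})-\chi(y^*)\big)+100\beta^2\tau^2/k .$$

Since $\Gamma\ge100\beta^2$, this gives $\chi(y_+)\le4\delta^2+\tau^2\le9\delta^2$. Now use (2.5) with $\Delta=0$:

$$\|y_+-y^*\|\le\kappa\|Z(y_+)\hat R\|\le\kappa(3\delta+2\delta)=\tfrac56\beta\tau\le\beta\tau_+ .$$

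So (2.10) is preserved.

*Step 3.* We have

$$R_+R_+^T=(1-t)RR^T+t\big(RR^T+R\Delta_k^T+\Delta_kR^T+Q_kQ_k^T\big)+t^2\Delta_k\Delta_k^T .$$

Since $\|S(w)\|_2\le4$, every $w$ in (2.9) satisfies

$$L(R_+R_+^T,w)\le(1-t)L(RR^T,w)+t\,\Psi(w,\Delta_k,Q_kQ_k^T)\le p^*+(1-t/2)\tau^2 .$$

As $\tau_+\le\tau$, this is (2.9) for the new triple. ∎

### 2.5 Local Convergence

Suppose that $R$ has at least $r$ columns. The solution of the orthogonal Procrustes problem, applied to each block, shows that a nearest optimal factor $\hat R$ can be chosen with the same number of columns. Moreover, $R-\hat R$ is horizontal at $\hat R$. Put

$$\varrho=\big(\operatorname{dist}(R)^2+\|y-y^*\|^2\big)^{1/2}.$$

Then (2.4) and (2.5) give

$$\varrho/(2\kappa)\le\|F(R,y)\|\le4\varrho\quad\text{whenever }\varrho\le1/(2\kappa). \tag{2.17}$$

With $\rho=1/(12\kappa)$, consider the regularized Gauss-Newton model

$$f(\zeta)=\|F(R,y)+J(R,y)\zeta\|^2+\rho^2\|\zeta\|^2 .$$

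**Proposition 5.** *Let $\varrho\le1/(48\kappa)$. Then $O(\kappa\log(2\kappa))$ conjugate gradient iterations on $f$, started at zero, give a step $\zeta$ that at least halves $\varrho$.*

*Proof.* Evaluate $f$ at the displacement to $(\hat R,y^*)$. By (2.4),

$$\min f\le\varrho^4+\rho^2\varrho^2\le2\rho^2\varrho^2 .$$

Also $f(0)\le16\varrho^2$, and the Hessian of $f$ has condition number $O(\kappa^2)$. The stated number of iterations reduces $f-\min f$ by the factor $\rho^2/8$. Thus $f(\zeta)\le4\rho^2\varrho^2$, and in particular $\|\zeta\|\le2\varrho$.

By (2.4), the new residual has norm at most $2\rho\varrho+4\varrho^2\le3\rho\varrho$. The new error is at most $3\varrho\le1/(2\kappa)$, so (2.17) applies and bounds it by $6\kappa\rho\varrho=\varrho/2$. ∎

*Proof of Theorem 1.* Algorithm 1 makes $k_0=O(\alpha^2\log(\kappa\beta D))$ passes. Use independent samples, with $\gamma'=\gamma/(k_0k_*)$. They all succeed with probability at least $1-\gamma$.

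The factor never has more than $p=1+k_0s$ columns. Each inner iteration costs $O(N(p+s/\mu+\log N))$ operations. All of $k_0,k_*,s,1/\mu$ are polynomial in $\kappa\log(DN/\gamma)$, which gives the first term of the bound.

At termination, Propositions 3 and 4 give

$$\|y-y^*\|\le\frac1{100\kappa},\qquad \operatorname{dist}(R)\le\frac1{600\kappa}.$$

By Lemma 2, the nonzero singular values of each $\hat R_l$ are at least $1/\kappa$. So exactly $r_l$ singular values of $R_l$ exceed $1/(2\kappa)$. Discard the others, and rotate each block so that $r$ columns suffice. This costs $O(np^2)$ operations. By the Eckart-Young theorem, it at most doubles $\operatorname{dist}(R)$.

Now $\varrho\le1/(75\kappa)$. Apply Proposition 5 a total of $O(\log(1/\epsilon))$ times, at $O(Nr)$ operations per conjugate gradient iteration. The rank bound was proved in Lemma 2. ∎

### 2.6 Nonunique Multipliers

Algorithm 1 uses the case $\Delta=0$ of (2.5) only to locate the multipliers. Without that case, the SDP still reduces to a few polyhedral problems.

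**Theorem 2.** *Suppose that (2.2) and the primal part of (2.5) hold, and that $a,\nu,\kappa$ are given. The dual solution need not be unique. Let $\epsilon,\gamma\in(0,\frac12]$ and $\Lambda=\kappa\log(DN/(\gamma\epsilon))$. With probability at least $1-\gamma$, we can find $R$ with $\operatorname{dist}(R)\le\epsilon$ using:*

- *exact solutions of $\Lambda^{O(1)}$ convex quadratic programs over the box $\mathcal B$, each given in least squares form, plus a linear term, with $N\Lambda^{O(1)}$ nonzeros;*
- *$N\Lambda^{O(1)}$ further operations.*

*Proof.* In Algorithm 1, take $\mathcal W=\mathcal B$, omit Step 2, and stop when $\alpha\tau\le\epsilon$. In Step 1, let $z_k$ maximize $g_1(w)+S(w)\cdot Q_kQ_k^T$ over $\mathcal B$, and set $\Delta_k=\Delta(z_k)$.

The affine function $\Psi(\cdot,\Delta_k,Q_kQ_k^T)$ is the tangent to this concave objective at $z_k$. So $z_k$ maximizes it too. Concavity of $g_1$ gives (2.16) without its last term.

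The rest of the analysis of Steps 1 and 3 uses neither (2.10) nor (2.15). Hence (2.9) is preserved, and Proposition 3 applies. Finally, the affine map $w\mapsto S(w)R$ has $O(Np)$ nonzero coefficients. ∎

## 3 Max-Cut Problem

Consider the relaxation

$$\min\{C\cdot X:\ X_{jj}=1\ \forall j,\ X\succeq0\}$$

of the problem of minimizing $x^TCx$ over $x\in\{\pm1\}^n$. Let $\pi_j=\sum_k|C_{jk}|>0$ and $\Pi=\operatorname{Diag}(\pi)$. Scale $C$ so that $\min_j\pi_j=1$. A sign vector $x$ is certified to be optimal if

$$Z_x:=C-\operatorname{Diag}(x\circ Cx)\succeq0,$$

where $\circ$ is the entrywise product.

**Corollary 1.** *Suppose that $Z_x\succeq0$ for some sign vector $x$. Suppose also that the second smallest eigenvalue of $\Pi^{-1/2}Z_x\Pi^{-1/2}$ is at least a given $\lambda\in(0,1]$. Then $\pm x$ can be found, with probability at least $1-\gamma$, in*

$$N\Big(\lambda^{-1}\log\big(N\textstyle\sum_j\pi_j/\gamma\big)\Big)^{O(1)}$$

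*operations.*

*Proof.* Use the cost matrix $\Pi^{-1/2}C\Pi^{-1/2}$. Take $a_j=\nu_j=b_j=\sqrt{\pi_j}$ and $A_j=e_je_j^T/a_j$. Then (2.2) holds, with optimal factor $[v,0]$, where $v=\Pi^{1/2}x$.

On the first column $\Delta_1$ and on $h$, the Jacobian is

$$(\Delta_1,h)\mapsto(Z^*\Delta_1-x\circ h,\ -x\circ\Delta_1).$$

Its inverse has norm at most 3. Each other column of a horizontal $\Delta$ is orthogonal to $v$, and is multiplied by $Z^*$. So (2.5) holds with $\kappa=\max(3,1/\lambda)$.

Apply Theorem 1 with $\epsilon=1/2$, and take the signs of the resulting single column. ∎

A related spectral condition is known to exclude spurious local minima of the factored problem [20]. Corollary 1 gives a running time, with no random model for the input.

For a concrete family, let $\mathcal G$ be a $q$-regular graph whose Laplacian $L_{\mathcal G}$ has second eigenvalue at least $q/2$. Let $\mathcal H$ be any subgraph of maximum degree at most $q/16$. Put $C_{jk}=-x_jx_k/q$ on the edges of $\mathcal G$, and reverse the sign on $\mathcal H$.

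Then $\Pi=I$, and $Z_x$ is orthogonally similar to $(L_{\mathcal G}-2L_{\mathcal H})/q$. So we may take $\lambda=1/4$ and $\kappa=4$. For fixed large $q$, these problems have $N=O(n)$ and treewidth of order $n$.

This family also shows why the factor is the right variable.

**Error bounds in $X$ depend on the dimension.** Flip one sign of $x$. The resulting feasible matrix increases the objective by at most 8. Its squared distance from $X^*$ is $8(n-1)$, while its factor moves by only 2.

**Block preconditioning of the unfactored system also depends on the dimension.** The Jacobian in [9] is

$$(\Delta X,h)\mapsto Z^*\Delta X-\operatorname{Diag}(h)X^*,\qquad \operatorname{diag}\Delta X=0 .$$

For a unit vector $v\perp x$, take

$$\Delta X=xv^T+vx^T-2\operatorname{Diag}(x\circ v),\qquad h=x\circ Z^*v .$$

The image of $(\Delta X,h)$ is $-2Z^*\operatorname{Diag}(x\circ v)$, which has norm at most 4. The image of $(\Delta X,-h)$ has norm at least $2\lambda\sqrt n-4$.

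These two arguments have equal norms after any right preconditioner that acts separately on $\Delta X$ and $h$. The preconditioned condition number is therefore at least $\lambda\sqrt n/2-1$.

## 4 Concluding Remarks

For a normalized SDP satisfying (2.5), high accuracy costs a number of sparse products that is polynomial in $\kappa$ and in logarithms. This is the kind of guarantee that conjugate gradients gives for linear systems. The analysis also supplies an explicit crossover radius, $1/(48\kappa)$, for the factored Gauss-Newton method.

The results have the following limits.

- The exponent of $\kappa$ in the first phase is large, and we have not tried to reduce it. The bound is nearly linear only when $\kappa$ is small, for example polylogarithmic in $N$.
- The value of $\kappa$ depends on the bounds used in the presolve. Loose bounds can increase it.
- With nonunique multipliers we prove a reduction, Theorem 2, rather than a nearly linear running time.
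- Problems with nonunique primal solutions are not covered. These include the sparse instances proposed in [9] when the prescribed rank satisfies $r(r+1)/2>m$.
- The analysis is in exact arithmetic, and we report no numerical experiments.
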